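# Weight Vector Tuning Matches the Best Hyperparameter Setting in Polynomial Time Where Native Tuning Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niyazi et al. observed that adjusting the weight vector of a trained linear classifier can make up for a poorly chosen hyperparameter, and suggested that this makes hyperparameter tuning unnecessary. We determine how far this is true for classifiers with many hyperparameters. For two Gaussian classes with unknown and possibly distinct covariances, in dimension proportional to the sample size, we give a weight vector tuning procedure that comes within any fixed $\epsilon$ of the misclassification probability of the best setting of $m$ hyperparameters. It covers the support vector machine, logistic regression and regularized linear discriminant analysis, and for bounded conditioning its running time is polynomial in $m$. Under the same assumptions, it is NP-hard to find a hyperparameter setting with error below $0.49$, even when one with error $0.01$ exists. For smooth losses the procedure tunes $m^{O(\sqrt\kappa\log\kappa)}$ coefficients, where $\kappa$ is the conditioning parameter. Under the noisy XOR hypothesis, this exponent is optimal up to the logarithm. The main tool is a theorem showing that a convex classifier, averaged over rotations of the training set that preserve the class means and covariances, is a regularized linear discriminant.

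## I. Introduction

The weight vector of a linear classifier depends on hyperparameters that are fixed before training. There may be a single penalty, as in the Support Vector Machine (SVM) or Regularized Linear Discriminant Analysis (R-LDA). When the features come in $m$ groups, there may be a separate penalty for each group. A grid search then needs exponentially many fits in $m$. Local search is unreliable, since even one ridge penalty can produce several local optima [2].

Niyazi, Kammoun, Dahrouj, Alouini and Al-Naffouri [1] proposed to leave these *native* hyperparameters alone and tune the weight vector itself. They search the plane spanned by one fitted weight vector and the difference of the sample means. In their experiments this recovers most of the accuracy lost to a bad SVM penalty, and they propose the idea for any hyperparameter that is set before training. Their asymptotic analysis concerns unregularized LDA and gives no comparison with the best native setting. This leaves two questions. Can weight vector tuning be guaranteed to match that setting? If so, how much computation does it save?

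Earlier guarantees for high-dimensional discriminants optimize a few scalars [3], or a function of the sample eigenvalues under a random model for the means [4]. For group-wise ridge regression, a random effects assumption reduces the search to one scalar [5]. The method of [6] handles many hyperparameters by assuming that the validation loss is close to a sparse low-degree polynomial. Combining fitted predictors on held-out data is known as stacking [7], and its usual benchmark is the best of the fits that were actually computed. We know of no earlier polynomial-time guarantee against the best of all settings when the means and covariances are unstructured and $m$ grows.

The first half of this paper gives such a guarantee. We replace the plane of [1] by a subspace whose dimension is polynomial in $m$ and independent of the number of features. The subspace is computed from the sample means and covariances alone. For every setting it contains an essentially equally good classifier, and it can be searched by convex programming. Its construction uses a polynomial approximation of a parameterized inverse, a device familiar from reduced basis methods [8].

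The second half shows that native tuning cannot do the same, and that the subspace cannot be much smaller. The first statement is related to the hardness of variable selection [9]. Here, however, the penalties are continuous and no sparsity constraint is imposed: the hardness comes from estimation noise. The resulting separation is of the kind found between proper and improper learning in [10]. The second statement follows the average-case approach of [11].

Along the way we find an explanation for the good performance of R-LDA. Mai and Liao [12] showed by exact asymptotics that the square loss is optimal for Gaussian classes with a common covariance. We prove a finite-sample statement that allows distinct covariances. Averaging a convex classifier over rotations of the training set that preserve the sufficient statistics produces a class-weighted R-LDA. In the language of [1], the informative part of an SVM weight vector is an R-LDA weight vector, and the remainder is noise.

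The contributions are as follows.

- A representation of the averaged weight vector of a convex classifier as an R-LDA weight vector (Theorem 1).
- A polynomial-time tuning procedure that matches the best native setting (Theorem 2).
- NP-hardness of doing appreciably better than chance by native tuning (Theorem 3).
- A conditional lower bound that matches the exponent of the procedure for smooth losses, up to a logarithm (Theorem 4).

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for an all-ones vector, and $\Phi$ for the standard Gaussian distribution function. The letter $K$ denotes constants that depend only on the parameters $\kappa,\beta,\epsilon$ introduced below, and may change between occurrences. Running times count arithmetic operations. In the hardness results, algorithms read real inputs to polynomially many bits.

## II. Weight Vector Tuning Procedure

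The training set consists of $n=n_0+n_1$ independent points $x_j\in\mathbb R^p$, of which $n_i$ come from class $\mathcal C_i$. The label $y_j$ is $-1$ on $\mathcal C_0$ and $+1$ on $\mathcal C_1$. Class $\mathcal C_i$ has mean $\mu_i$, covariance $\Sigma_i$ and known prior $\pi_i$. Its sample mean and covariance, with divisor $n_i$, are $\hat\mu_i$ and $\hat\Sigma_i$. Put $\mu=\mu_1-\mu_0$, $\hat\mu=\hat\mu_1-\hat\mu_0$ and $n_*=\min(n_0,n_1)$.

A *setting* consists of class costs $c_0,c_1$ and a point $\lambda$ of an arbitrary set $\Lambda\subseteq\mathbb R^m$, where $m\ge1$. The point $\lambda$ determines a feature transformation $B=B(\lambda)$ and a penalty matrix $\Omega=\Omega(\lambda)$, both $p\times p$. The *fit* at this setting is $w=Bv$, where $(v,b)$ minimizes

$$
J(v,b)=\frac1n\sum_{i=0}^1c_i\sum_{x_j\in\mathcal C_i}\ell\big(y_j(v^TB^Tx_j+b)\big)+\frac12v^T\Omega v. \tag{1}
$$

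We make the following assumptions, for some $\kappa\ge1$.

- (a) $B$ and $\Omega$ are known affine functions of $\lambda$. On $\Lambda$ they satisfy $\|B\|\le1$ and $I\preceq\Omega\preceq\kappa I$. The costs range over $[1/\kappa,1]$.
- (b) The loss $\ell$ is convex and nonnegative, with $\ell(0)=1$ and $\inf_{t>0}\ell(t)=0$. Either $\ell'$ is $\beta$-Lipschitz for some $\beta\ge1$, or $\ell$ is the hinge loss.
- (c) Both classes are Gaussian.
- (d) $\|\mu\|^2\le\kappa$, $\ \kappa^{-1}I\preceq\Sigma_i\preceq\kappa I$, and $\operatorname{tr}\Sigma_i\le\kappa n_i$.

By (b), $\ell(t)\to\infty$ as $t\to-\infty$. Hence (1) has a minimizer, and $v$ is unique. The hinge, base-two logistic and square losses give SVM, logistic regression and R-LDA. The normalization $\Omega\succeq I$ says only that the penalty has a positive lower bound, which is absorbed by rescaling the data. Assumption (d) holds in the growth regime of [1] and also allows $p>n$.

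The main example is the *group penalty family*

$$
\Omega=I,\qquad B(\lambda)=\sum_{g=1}^m\lambda_gE_g,\qquad \Lambda=[0,1]^m, \tag{2}
$$

where $E_g$ projects onto the $g$th of $m$ disjoint groups of features. Group $g$ receives the ridge penalty $\lambda_g^{-2}\in[1,\infty]$. In particular, the family contains all $2^m$ selections of groups.

Let $\sigma_i(w)=(w^T\Sigma_iw)^{1/2}$. For $w\neq0$, the rule $\mathbb 1\{w^Tx+b>0\}$ has misclassification probability

$$
\operatorname{err}(w,b)=\pi_0\Phi(-t_0)+\pi_1\Phi(-t_1),\qquad
t_0=-\frac{w^T\mu_0+b}{\sigma_0(w)},\quad t_1=\frac{w^T\mu_1+b}{\sigma_1(w)}. \tag{3}
$$

Our benchmark is an oracle that chooses the setting and the bias after seeing both the training set and the true distributions:

$$
\operatorname{err}^\star_\epsilon=\inf\{\operatorname{err}(w,b):\ w\text{ is the fit at some setting},\ \|w\|\ge\epsilon,\ b\in\mathbb R,\ t_0,t_1\ge0\}.
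$$

The two side conditions exclude fits that have collapsed toward zero and rules that misclassify a class mean. The second is automatic when the error is at most $\min(\pi_0,\pi_1)/2$.

### A. Reduction to R-LDA

This subsection makes no distributional assumption. We use (a), and we require only that $\ell$ is convex and nonnegative, that $\ell(0)\le1$ and $\ell(-\infty)=\infty$, and that $\ell'$ is $\beta$-Lipschitz.

Let $X$ have rows $n^{-1/2}x_j^T$, and put $A=XB$. The first term of (1) has the form $F(u)$ with $u=Av+n^{-1/2}b\mathbf 1$, where $F$ is convex and nonnegative with $\beta$-Lipschitz gradient. At the minimizer, $s=\nabla F(u)$ satisfies

$$
A^Ts+\Omega v=0,\qquad \mathbf 1^Ts=0. \tag{4}
$$

Since $J(0,0)\le1$ and $\|\nabla F\|^2\le2\beta F$, we have $\|v\|\le\sqrt2$ and $\|s\|\le\sqrt{2\beta}$. We will also use the standard inequality

$$
\beta^{-1}\|\nabla F(u)-\nabla F(u')\|^2\le\langle\nabla F(u)-\nabla F(u'),u-u'\rangle. \tag{5}
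$$

**Lemma 1** *Let $(v,s)$ and $(v',s')$ correspond to $(A,\Omega)$ and $(A',\Omega')$, with the same costs. Put $d=\|A-A'\|+\|\Omega-\Omega'\|$. Then*

$$
\|v-v'\|+\|s-s'\|\le(2\beta)^{3/2}d.
$$

*If instead only the costs change, each by a factor between $(1+d)^{-1}$ and $1+d$ with $d\le1$, then $\|v-v'\|^2\le6d$.*

**Proof:** By (4) and (5),

$$
\begin{aligned}
\beta^{-1}\|s-s'\|^2&\le\langle s-s',Av-A'v'\rangle\\
&=\langle s-s',(A-A')v'\rangle-\langle\Omega(v-v')+(\Omega-\Omega')v'+(A-A')^Ts',\,v-v'\rangle.
\end{aligned}
$$

Hence $\beta^{-1}\|s-s'\|^2+\|v-v'\|^2\le\sqrt{2\beta}\,d\,(\|s-s'\|+\|v-v'\|)$, which gives the first claim. In the second case the two objectives agree up to the factor $1+d$. Strong convexity then gives $\frac12\|v-v'\|^2\le J(v',b')-J(v,b)\le(1+d)^2-1\le3d$. ∎

Call the training set *bounded* if $\|\hat\Sigma_i\|\le9\kappa$ for $i=0,1$ and $\|\hat\mu\|\le7\sqrt\kappa$. Let $O_0,O_1$ be independent, with $O_i$ uniform on the group of rotations of $\mathbb R^{n_i}$ that fix $\mathbf 1$. Multiplying the $n_i\times p$ data matrix of each class on the left by $O_i$ produces a new training set with the same sample means and covariances. Let $\bar w$ be the expectation of its fit over $O=(O_0,O_1)$. Finally, define

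$$
M(\lambda,\theta)=\Omega(\lambda)+B(\lambda)^T(\theta_0\hat\Sigma_0+\theta_1\hat\Sigma_1)B(\lambda).
$$

**Theorem 1** *(The averaged fit is an R-LDA) Suppose that the training set is bounded and $n_*\ge4$. For every setting there are $\theta_0,\theta_1\ge0$ with $\theta_0+\theta_1\le\beta$, and a scalar $\bar\alpha$ with $|\bar\alpha|\le\sqrt{2\beta}$, such that*

$$
\big\|\bar w-\bar\alpha\,B\,M(\lambda,\theta)^{-1}B^T\hat\mu\big\|\le\frac K{\sqrt{n_*}}.
$$

*The constant depends only on $\kappa$ and $\beta$.*

**Proof:** See Appendix A.

Thus the loss and the costs affect the averaged fit only through three scalars. For Gaussian classes the rotations preserve the law of the training set, and Appendix B shows that $\bar w$ classifies essentially at least as well as $w$.

### B. The Tuning Subspace

Given $\epsilon\in(0,1/2)$, put

$$
\zeta=\frac{\epsilon}{100\kappa^{5/2}},\qquad \rho=\frac{\epsilon\zeta}{5\sqrt\kappa},\qquad \chi=10\beta\kappa,\qquad q=\left\lceil\sqrt\chi\,\log\frac{7\sqrt\chi}{\rho}\right\rceil.
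$$

For the hinge loss, take $\beta=\rho^{-2}$. Define the polynomial $P$ of degree $q$ by requiring $1-xP(x)$ to be the Chebyshev polynomial of degree $q+1$ for the interval $[1,\chi]$, normalized to equal $1$ at $x=0$. The classical Chebyshev bound gives

$$
|P(x)-1/x|\le2e^{-2q/\sqrt\chi},\qquad 1\le x\le\chi. \tag{6}
$$

The procedure uses an independent validation set with $N$ points per class. Its sample means are $\tilde\mu_i$, and its sample standard deviations along $w$ are $\tilde\sigma_i(w)$.

1. Expand $B(\lambda)P(M(\lambda,\theta))B(\lambda)^T\hat\mu$ as a polynomial in the $m+2$ variables $(\lambda,\theta)$. Let $\mathcal V\subseteq\mathbb R^p$ be the span of its coefficients.
2. For each pair $\tau_0,\tau_1\in[0,\kappa]$ of multiples of $h=\epsilon/4$, maximize the concave function
$$
w^T(\tilde\mu_1-\tilde\mu_0)-\tau_0\tilde\sigma_0(w)-\tau_1\tilde\sigma_1(w) \tag{7}
$$
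over $w\in\mathcal V$ with $\|w\|\le1$, to accuracy $\zeta$. Accept the pair if the value found is positive.
3. Choose the accepted pair with the smallest $\pi_0\Phi(-\tau_0)+\pi_1\Phi(-\tau_1)$. Return its vector $w$, with bias $b=-w^T\tilde\mu_0-\tau_0\tilde\sigma_0(w)$. If no pair is accepted, always predict the more probable class.

Steps 2 and 3 are the classical search for the best linear rule between two Gaussian classes [13], restricted to $\mathcal V$. The polynomial in Step 1 has degree at most $3q+2$, so

$$
\dim\mathcal V\le k:=\binom{m+3q+4}{m+2}\le(m+3)^{3q+2}.
$$

**Theorem 2** *(Weight vector tuning matches the best setting) Assume (a)–(d), and let $\delta\in(0,1/2)$. If*

$$
n_*\ge K\big(m+\log(1/\delta)\big)\qquad\text{and}\qquad N\ge K\big(k+\log(1/\delta)\big),
$$

*then with probability at least $1-\delta$ the returned classifier has misclassification probability at most $\operatorname{err}^\star_\epsilon+\epsilon$. The running time is polynomial in $p,n,N,k$ and $\kappa/\epsilon$.*

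**Proof:** See Appendix B.

For a fixed loss and fixed $\kappa$ and $\epsilon$, the number $k$ is polynomial in $m$ and does not involve $p$. In the proportional regime, the validation set can therefore be a vanishing fraction of the data while $m$ grows like a small power of $n$. The exponent $q$ is $O(\sqrt\kappa\log(\kappa/\epsilon))$ for the square and logistic losses. For the hinge loss it is polynomial in $\kappa/\epsilon$.

The guarantee is simultaneous over all settings, so it also applies against settings selected from the data, for instance by cross-validation. The procedure never solves (1). Since a polynomial's values at $k$ generic points span the same space as its coefficients, Step 1 can also be read as $k$ truncated R-LDA fits at random settings.

For the square loss, (4) shows directly that $w$ itself has the form in Theorem 1, with no error term. In that case $\mathcal V$ is within $\rho$ of every fit on every bounded training set, Gaussian or not.

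## III. Computational Analysis of Tuning

Fix a loss satisfying (b) and a number $\eta\in(0,1/4)$. Call a problem *solvable* if it satisfies (a)–(d), has equal priors and a common covariance, and has $\operatorname{err}^\star_{1/\kappa}\le\eta$ with probability at least $0.9$ over the training set. For $\epsilon\le1/\kappa$, Theorem 2 achieves error $\eta+\epsilon$ on such a problem with probability at least $0.9-\delta$.

We ask much less of the algorithms in this section. An algorithm *beats chance* if its classifier has error below $1/2-\eta$ with probability at least $2/3$.

### A. Hardness of Native Tuning

A *native tuner* is a randomized algorithm that outputs a setting and a bias. Its classifier uses the fit at that setting. Grid search, random search, Bayesian optimization and gradient methods on the hyperparameters are all of this form.

**Theorem 3** *(Native tuning is NP-hard) There is a constant $\kappa=\kappa(\eta,\ell)$ such that the following holds for every fixed $d\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time native tuner beats chance on all solvable problems with the group penalty family (2) and $n\ge m^d$. This remains true if the tuner is given the class distributions.*

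**Proof:** See Appendix C-A.

Since $\kappa$ does not depend on $d$, we may take $d>3q+2$. Theorem 2 then solves these same problems in polynomial time with $o(n)$ validation points. The computational saving anticipated in [1] is therefore superpolynomial.

### B. The Number of Tuned Coefficients

The second lower bound rests on an average-case hypothesis of the type introduced in [14], [15]. Draw $L=\lfloor m^{r/4}\rfloor$ independent uniform $r$-tuples $e=(e_1,\dots,e_r)$ of distinct indices in $\{1,\dots,m\}$, and attach a sign $\xi_e$ to each. In the *null* case the signs are independent and uniform. In the *planted* case $\lambda^*\in\{\pm1\}^m$ is uniform, and $\xi_e$ is $\prod_l\lambda^*_{e_l}$, flipped independently with probability $1/10$.

The *noisy XOR hypothesis* states that, for every sufficiently large fixed $r$, no polynomial-time algorithm distinguishes the two cases with advantage $1/2$ for all large $m$. It is unproved. Known polynomial-time algorithms need about $m^{r/2}$ tuples, and so do statistical query algorithms [16].

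**Theorem 4** *(The exponent is nearly optimal) Assume the noisy XOR hypothesis. There is $c=c(\eta,\ell)>0$ such that the following holds for all sufficiently large $\kappa$. No polynomial-time algorithm that outputs a linear classifier beats chance on all solvable problems with $n,N\ge m^{c\sqrt\kappa}$.*

**Proof:** See Appendix C-B.

Here the algorithm sees the samples and the functions $B,\Omega$, and it may output any weight vector. For smooth losses, Theorems 2 and 4 place the sample size required for efficient tuning between $m^{c\sqrt\kappa}$ and $m^{O(\sqrt\kappa\log\kappa)}$.

The bound also applies to the dimension of the tuning subspace. Suppose that a subspace of dimension $o(m^{c\sqrt\kappa})$, computed in polynomial time from the training set, contained a classifier of error at most $1/5$ with probability $0.9$. By Appendix B-B, Steps 2 and 3 would then beat chance. In particular, under the hypothesis, the plane of [1] does not suffice in general for any efficient choice of the initial fit.

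## IV. Conclusion

Weight vector tuning can replace hyperparameter tuning for Gaussian classes, provided that the tuning takes place in a subspace of polynomial dimension. It then attains in polynomial time an accuracy that is NP-hard to approach through the hyperparameters. For smooth losses the exponent of that dimension is $\sqrt\kappa$ up to a logarithm, with the lower bound conditional on the noisy XOR hypothesis.

These results concern computational complexity, and our constants are too large to recommend the procedure as written. We have not determined the best exponent for the hinge loss. Nor do the results cover vanishing penalties, or non-quadratic losses on non-Gaussian classes.

## Appendix A: Analysis of the Averaged Fit

The appendices use two standard facts.

**(F1)** [17] A matrix with $n$ independent $\mathcal N(0,\Sigma)$ rows has norm at most $\sqrt{\operatorname{tr}\Sigma}+(\sqrt n+t)\|\Sigma\|^{1/2}$ with probability at least $1-e^{-t^2/2}$. With the same probability, an $a\times a'$ standard Gaussian matrix with $a\ge a'$ has smallest singular value at least $\sqrt a-\sqrt{a'}-t$.

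**(F2)** [18, Theorem 5.17] If $f(O)$ is $D$-Lipschitz in the Frobenius norm and $n_*\ge4$, then
$$
\Pr(|f-\mathbb Ef|>t)\le2\exp\big(-n_*t^2/(96D^2)\big).
$$
Here the rotations fixing $\mathbf 1$ are identified with $SO(n_i-1)$.

### A. The Optimality Condition

Let $Z_i$ be $n^{-1/2}$ times the centered data matrix of class $i$. Then $Z_i^T\mathbf 1=0$ and $Z_i^TZ_i=(n_i/n)\hat\Sigma_i$. After rotation, the class-$i$ block of $X$ is $n^{-1/2}\mathbf 1\hat\mu_i^T+O_iZ_i$.

Let $v,w,u,s$ refer to the rotated problem, and split $s=(s_0,s_1)$ by class. Define

$$
z_i=Z_iw,\qquad a_i=\text{the projection of }O_i^Ts_i\text{ onto }\mathbf 1^\perp,\qquad \alpha=n^{-1/2}\mathbf 1^Ts_0=-n^{-1/2}\mathbf 1^Ts_1.
$$

Then $|\alpha|\le\sqrt{2\beta}$, and (4) becomes

$$
\Omega v+B^T(Z_0^Ta_0+Z_1^Ta_1)=\alpha B^T\hat\mu. \tag{8}
$$

A bar denotes expectation over $O$. By Lemma 1, $a_i$ and $z_i$ are $K$-Lipschitz functions of $O$. By (F2), their components along any fixed unit vector have variance at most $K/n_*$. We show next that $\bar a_i$ is nearly a multiple of $\bar z_i$.

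### B. Comparison of Two Rotations

Take $i=0$; the other case is symmetric. Let $\Pi$ be a fixed orthogonal projection onto a plane in $\mathbf 1^\perp\subset\mathbb R^{n_0}$. Then $U=I-2\Pi$ is a rotation fixing $\mathbf 1$, so $O'=(O_0U,O_1)$ has the same law as $O$. Use primes for the quantities computed at $O'$.

Separating the components along $\mathbf 1$ and $\mathbf 1^\perp$ in each class gives

$$
\langle s-s',u-u'\rangle=-(\alpha-\alpha')\hat\mu^T(w-w')+\langle a_0-Ua_0',z_0-Uz_0'\rangle+\langle a_1-a_1',z_1-z_1'\rangle.
$$

Subtracting the two instances of (8) and taking the inner product with $v-v'$ gives

$$
-(\alpha-\alpha')\hat\mu^T(w-w')+\sum_{i=0}^1\langle a_i-a_i',z_i-z_i'\rangle=-(v-v')^T\Omega(v-v')\le0.
$$

Combining the two displays,

$$
\begin{aligned}
\langle s-s',u-u'\rangle&\le\langle a_0-Ua_0',z_0-Uz_0'\rangle-\langle a_0-a_0',z_0-z_0'\rangle\\
&=2\langle\Pi a_0,\Pi z_0'\rangle+2\langle\Pi a_0',\Pi z_0\rangle.
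\end{aligned}
$$

Also $\|s-s'\|\ge\|a_0-Ua_0'\|\ge\|\Pi(a_0+a_0')\|$. Therefore (5) yields

$$
\|\Pi(a_0+a_0')\|^2\le2\beta\big(\langle\Pi a_0,\Pi z_0'\rangle+\langle\Pi a_0',\Pi z_0\rangle\big).
$$

Take expectations. On the left use Jensen's inequality. On the right, bound the covariances by the Cauchy–Schwarz inequality and the variance estimate, recalling that $\Pi$ has rank two. The result is

$$
\langle\Pi\bar a_0,\ \Pi(\bar a_0-\beta\bar z_0)\rangle\le K/n_*. \tag{9}
$$

### C. Choice of the Plane

Let $\vartheta_0\bar z_0$, with $\vartheta_0\in[0,\beta]$, be the point of the segment $[0,\beta\bar z_0]$ nearest to $\bar a_0$. Suppose that the distance $d$ is positive, and write $\bar a_0-\vartheta_0\bar z_0=d\,e$ with $\|e\|=1$. The nearest-point property gives $e^T(\bar a_0-z)\ge d$ for every $z$ in the segment. At the two endpoints,

$$
e^T\bar a_0\ge d,\qquad e^T(\bar a_0-\beta\bar z_0)\ge d.
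$$

Since $n_0\ge4$, there is a unit vector $f$ orthogonal to $\mathbf 1$, $\bar a_0$ and $\bar z_0$. With $\Pi=ee^T+ff^T$, inequality (9) gives $d^2\le K/n_*$.

Thus $\|\bar a_i-\vartheta_iZ_iB\bar v\|\le K/\sqrt{n_*}$ for both classes. Put $\theta_i=\vartheta_in_i/n$ and take expectations in (8), to obtain

$$
\|M(\lambda,\theta)\bar v-\bar\alpha B^T\hat\mu\|\le K/\sqrt{n_*}.
$$

Since $M\succeq I$ and $\|B\|\le1$, Theorem 1 follows. ∎

## Appendix B: Derivation of the Misclassification Bound

### A. The Subspace Dominates Every Fit

The three functions $w\mapsto-\mu^Tw$, $\sigma_0(w)$ and $\sigma_1(w)$ are convex and $\sqrt\kappa$-Lipschitz. We claim that, with probability at least $1-\delta/2$, for every fit $w$ there is $w'\in\mathcal V$ such that

$$
f(w')\le f(w)+5\sqrt\kappa\rho=f(w)+\epsilon\zeta\qquad\text{for each of these three functions }f. \tag{10}
$$

By (F1) and (d), the data matrix of class $i$, centered at $\mu_i$, has norm at most $3\sqrt{\kappa n_i}$ with probability at least $1-e^{-n_i/2}$. This gives $\|\hat\Sigma_i\|\le9\kappa$ and $\|\hat\mu_i-\mu_i\|\le3\sqrt\kappa$. So the training set is bounded with probability at least $1-2e^{-n_*/2}$. On this event we make five replacements, each of which increases $f$ by at most $\sqrt\kappa\rho$.

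*1) Smoothing.* If $\ell$ is the hinge loss, replace it by $\ell_\beta(t)=\min_{t'}\{\ell(t')+\frac\beta2(t-t')^2\}$. This loss meets the requirements of Section II-A, and $0\le\ell-\ell_\beta\le1/(2\beta)$. By strong convexity, the fit moves by at most $\beta^{-1/2}=\rho$.

*2) Passing to a net.* Translating the data does not change the fit, so in Lemma 1 we may assume $\|X\|\le K$. The tuples $(B,\Omega,c_0,c_1)$ form a set of diameter at most $K$ in a normed affine space of dimension at most $m+2$. By the volume bound for nets and Lemma 1, there is a deterministic set of at most $e^{Km}$ settings whose fits approximate every fit within $\rho$, on every bounded training set.

*3) Averaging.* Fix a setting in the net and a bounded training set, and let $w(O)$ be the fit after rotation. Jensen's inequality gives $f(\bar w)\le\mathbb E_Of(w(O))$. By Lemma 1 and (F2),

$$
\Pr\nolimits_O\big(f(\bar w)>f(w(O))+\sqrt\kappa\rho\big)\le2e^{-n_*/K}.
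$$

Rotation changes neither $\bar w$ nor boundedness. By (c), it also preserves the law of the training set. The same bound therefore holds for the probability that the original training set is bounded and $f(\bar w)>f(w)+\sqrt\kappa\rho$. A union bound over the net and the three functions costs at most $6e^{Km-n_*/K}$.

*4) Passing to R-LDA.* By Theorem 1 and the lower bound on $n_*$, the vector $\bar w$ is within $\rho$ of $\bar\alpha BM^{-1}B^T\hat\mu$.

*5) Polynomial approximation.* We have $I\preceq M\preceq(\kappa+9\beta\kappa)I\preceq\chi I$. By (6), replacing $M^{-1}$ by $P(M)$ moves the vector by at most $7\sqrt\chi\,e^{-2q/\sqrt\chi}\le\rho$. The resulting vector $w'$ lies in $\mathcal V$.

Under the assumption on $n_*$, the failure probabilities sum to at most $\delta/2$. This proves (10).

### B. The Search on the Validation Set

Given the training set, $\mathcal V$ is a fixed subspace of dimension at most $k$. Apply (F1) to the validation points projected onto $\mathcal V$ and whitened, and to their means. With probability at least $1-\delta/2$,

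$$
|w^T(\tilde\mu_i-\mu_i)|\le\zeta\|w\|,\qquad|\tilde\sigma_i(w)-\sigma_i(w)|\le\zeta\|w\|\qquad(w\in\mathcal V,\ i=0,1). \tag{11}
$$

Consider an accepted pair, with the bias from Step 3. By (7), (11) and $\sigma_i(w)\ge\kappa^{-1/2}\|w\|$, its true margins in (3) are at least $\tau_i-2\kappa^{3/2}\zeta$. Since $\Phi$ is $\frac12$-Lipschitz, its error is at most

$$
\pi_0\Phi(-\tau_0)+\pi_1\Phi(-\tau_1)+\epsilon/100. \tag{12}
$$

In particular, the output always has error at most $1/2+\epsilon/100$.

Now take any $(w,b)$ allowed in the definition of $\operatorname{err}^\star_\epsilon$, with margins $t_0,t_1\ge0$, and take $w'$ from (10). Divide $w$, $b$ and $w'$ by $\|w\|\ge\epsilon$. Then $\|w\|=1$, and

$$
\mu^Tw'\ge\mu^Tw-\zeta,\qquad\sigma_i(w')\le\sigma_i(w)+\zeta,\qquad\|w'\|\le\sqrt\kappa\,\sigma_0(w')\le2\kappa.
$$

The identity $t_0\sigma_0(w)+t_1\sigma_1(w)=\mu^Tw$ shows that $t_i\le\kappa$. If both $t_i<h$, then $\operatorname{err}(w,b)\ge1/2-h$ and there is nothing more to prove.

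Otherwise, let $\tau_i$ be the largest grid point not exceeding $\max(t_i-h,0)$. Then $\tau_i\ge t_i-2h$, and

$$
\mu^Tw-\tau_0\sigma_0(w)-\tau_1\sigma_1(w)\ge h\kappa^{-1/2}.
$$

By (11), the value of (7) at $w'/(2\kappa)$ is at least

$$
\frac{h\kappa^{-1/2}-11\kappa^2\zeta}{2\kappa}=0.07\,\epsilon\kappa^{-3/2}>\zeta.
$$

So this pair is accepted. By (12), the output has error at most $\operatorname{err}(w,b)+h+\epsilon/100$. Taking the infimum proves the error bound.

Step 1 takes $O(qkm^2)$ matrix–vector products by Horner's rule. Step 2 solves $O(\kappa^2/\epsilon^2)$ second-order cone programs in at most $k$ variables. This proves Theorem 2. ∎

## Appendix C: Derivation of the Hardness Results

Both constructions have $n_0=n_1$, equal priors, $\mu_0=-\mu_1$, and a common covariance with standard deviations $\sigma(w)$. The phrase "with high probability" means with probability $1-o(1)$. We record three observations, the last two for the costs $c_0=c_1=1$.

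First, (3) implies that for $w\ne0$ and every $b$,

$$
\operatorname{err}(w,b)\ge\frac12-\frac{|w^T\mu_1|}{2\sigma(w)}. \tag{13}
$$

Second, let $t_\ell=\min\{t:\ell(t)\le1/2\}$, which is positive. By Jensen's inequality, the first term of (1) is at least $\ell(w^T\hat\mu/2)$. Thus

$$
J(v,b)\le1/2\quad\Longrightarrow\quad w^T\hat\mu/2\ge t_\ell. \tag{14}
$$

On a bounded training set, this gives $\|w\|\ge2t_\ell/(7\sqrt\kappa)\ge1/\kappa$ once $\kappa$ is large.

Third, $\ell$ has at most quadratic growth. So for every $\eta'>0$ there are $t^*,\sigma^*>0$ such that, for a standard Gaussian $G$,

$$
\mathbb E\,\ell(t^*+\sigma G)+\sigma^2/2\le\eta'/2\qquad(0\le\sigma\le\sigma^*). \tag{15}
$$

Suppose that a fixed $v$ has margins $y\,v^TB^Tx\sim\mathcal N(t^*,\sigma^2)$, with $\sigma\le\sigma^*$ and $v^T\Omega v\le\sigma^2$. Then (15) and the law of large numbers show that the minimum of $J$ is at most $\eta'$ with high probability.

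### A. Proof of Theorem 3

A label cover instance is a regular bipartite graph with $n_V$ vertices and $n_E$ edges, together with a set of allowed label pairs in $\{1,\dots,r\}^2$ for each edge. For every $\nu>0$ there is an $r$ for which it is NP-hard to distinguish satisfiable instances from instances in which no labeling satisfies more than a fraction $\nu$ of the edges [19], [20]. The usual biregular instances become regular after duplicating vertices, and $r$ can be increased by adding unused labels.

*1) Constants.* Use (15) with $\eta'=\eta/2$, and fix $\Delta\ge\sqrt3\,t^*/\sigma^*$. Let $\gamma\in(0,1)$ be a sufficiently small absolute multiple of $\eta^2$. Set

$$
\omega=\frac{\eta^2}{8\Delta^2},\qquad D=\Big\lceil\frac{40}{\gamma\omega}\Big\rceil,\qquad\nu=\frac\omega{2D^2}.
$$

Take the corresponding alphabet size $r\ge10/\gamma$. Then put

$$
H^2=r^2/\omega,\qquad R^2=1+2H^2+r^2+r^2\Delta^2,\qquad W^2=8R^2/\eta.
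$$

Choose an even $n\ge m^d$, polynomial in the size of the instance, with $n_V+n_E=o(n)$.

*2) The features.* There is one group for each pair consisting of a vertex and a label, so $m=rn_V$. For each edge $e=(j,j')$, draw a latent variable $u_e\sim\mathcal N(y\Delta/\sqrt{n_E},1)$. For each allowed pair $(a,a')$ of that edge, create two *signal features*:

$$
u_e+HG_1+G_2\ \text{ in group }(j,a),\qquad -HG_1+G_3\ \text{ in group }(j',a').
$$

Here $G_1,G_2,G_3$ are fresh standard Gaussians, and different edges are independent given $y$. Each group also receives $\lceil\gamma n/n_V\rceil$ independent $\mathcal N(0,W^2)$ *noise features*.

The signal features have covariance between $I$ and $R^2I$, and $\|\mu_1\|\le R$. There are $o(n)$ of them, and $p\le(r\gamma+1)n$. Thus (d) holds with a constant $\kappa$ that depends only on $\eta$ and $\ell$.

*3) Satisfiable instances give solvable problems.* Set $\lambda_g=1$ on the groups chosen by a satisfying labeling, and $\lambda_g=0$ elsewhere. For each edge, put the weight $t^*/(\Delta\sqrt{n_E})$ on both features of its satisfied pair. The terms $HG_1$ cancel. The margins have law $\mathcal N(t^*,3t^{*2}/\Delta^2)$, and the squared norm is $2t^{*2}/\Delta^2$.

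By (15), the fit has $J\le\eta/2$ with high probability. Since $\ell\ge1$ on $(-\infty,0]$, its training error is at most $\eta/2$. It uses a fixed set of at most $2\gamma n$ features. The Vapnik–Chervonenkis bound [21, Section 8.3], applied to each class, shows that its true error is at most $\eta/2+O(\sqrt\gamma)\le\eta$ with high probability. Together with (14), this proves that the problem is solvable.

*4) Good settings cover many edges.* Given a setting, let $T$ consist of the $\lceil9n_V/\gamma\rceil$ groups with the largest $\lambda_g$. Let $\lambda_*$ be the smallest value on $T$. Call an edge *covered* if $T$ contains both groups of one of its allowed pairs.

Every set of this many groups contains at least $9n$ noise features. By (F1) and a union bound over at most $2^m$ sets, with high probability the training matrix of the noise features of every such set has all $n$ singular values at least $W\sqrt n$. With high probability, the training matrix of the signal features also has norm at most $4R\sqrt n$. The rest of this step holds for all settings on this event.

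The optimality condition for (1) gives $w=B^2\sum_j\phi_jx_j$ for some $\phi\in\mathbb R^n$. Let $w_{\rm in}$ and $w_{\rm out}$ be the parts of $w$ on the signal features inside and outside $T$. Then

$$
\sigma(w)\ge\lambda_*^2W^2\sqrt n\,\|\phi\|,\qquad\|w_{\rm out}\|\le4\lambda_*^2R\sqrt n\,\|\phi\|.
$$

It follows that both $|w_{\rm out}^T\mu_1|$ and $\sigma(w_{\rm out})$ are at most $(4R^2/W^2)\sigma(w)=\eta\sigma(w)/2$. The noise features are independent of the signal features, so $\sigma(w_{\rm in})\le\sigma(w)+\sigma(w_{\rm out})\le2\sigma(w)$.

Consider a linear combination of the features of one edge. Because of $u_e$, its squared mean is at most $\Delta^2/n_E$ times its variance. If the edge is not covered and only features in $T$ are used, no term $HG_1$ can cancel. The factor then improves to $\Delta^2r^2/(H^2n_E)=\Delta^2\omega/n_E$.

Suppose that at most a fraction $\omega$ of the edges is covered. The Cauchy–Schwarz inequality across edges gives

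$$
|w_{\rm in}^T\mu_1|\le\Delta\sqrt{2\omega}\,\sigma(w_{\rm in})\le\eta\sigma(w).
$$

By (13), the fit then has error at least $1/2-3\eta/4$ for every bias. If $w=0$, the error is $1/2$. Hence a setting with error below $1/2-\eta$ covers more than a fraction $\omega$ of the edges.

*5) Decoding.* Suppose that no labeling satisfies more than a fraction $\nu$ of the edges. At most $10n_V/(\gamma D)$ vertices have more than $D$ labels in $T$. By regularity, they meet at most a fraction $20/(\gamma D)\le\omega/2$ of the edges.

Give each other vertex a uniformly random one of its labels in $T$, if it has any. Each remaining covered edge is satisfied with probability at least $D^{-2}$. The covered fraction is therefore at most $\omega/2+D^2\nu=\omega$.

Now simulate a training set, run the tuner, and accept if its set $T$ covers more than a fraction $\omega$ of the edges. By Step 5, this never accepts an instance of value at most $\nu$. By Steps 3 and 4, it accepts a satisfiable instance with probability at least $2/3-o(1)$. Thus $\mathrm{NP}=\mathrm{RP}$. ∎

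### B. Proof of Theorem 4

The penalty below is modeled on the clock construction for local Hamiltonians [22].

*1) Constants.* Choose $\eta'\le1/2$ such that $\Phi\big(-t_\ell/(2\sqrt{2\eta'})\big)\le\eta$, and take $t^*,\sigma^*$ from (15). Fix $\Delta\ge\max(1,3t^*/\sigma^*)$ and $\gamma=\eta^2/(240\Delta^4)$. Choose $H\ge1$ with $3/\sqrt{H\gamma}\le t_\ell/4$. None of these constants depends on $r$.

*2) The problem.* Given the tuples and their signs, use one coordinate $w_0$, and coordinates $w_{e,l}$ for each tuple $e$ and $1\le l\le2r$. Write $w_{e,0}=w_0/\sqrt L$. For $\lambda\in\Lambda=[-1,1]^m$, let $\lambda_{e,l}$ equal $\lambda_{e_l}$ if $l\le r$, and $1$ otherwise. Define

$$
Q_\lambda(w)=\sum_e\sum_{l=1}^{2r}\big(w_{e,l}^2+w_{e,l-1}^2-2\lambda_{e,l}w_{e,l}w_{e,l-1}\big).
$$

This form is affine in $\lambda$, and $0\le Q_\lambda(w)\le4\|w\|^2$. Set

$$
B=I,\qquad w^T\Omega(\lambda)w=\|w\|^2+Hr^2Q_\lambda(w),\qquad\Sigma_0=\Sigma_1=I.
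$$

Let $\mu_1$ have the entry $\Delta\xi_e/\sqrt{rL}$ at $(e,l)$ for $l>r$, and zeros elsewhere. Take $N=n$, with $n$ even and $\gamma L\le n\le2\gamma L$.

Assumptions (a) and (d) hold whenever $\kappa\ge Cr^2$, for a constant $C=C(\eta,\ell)$. Given $\kappa$, take $r=\lfloor\sqrt{\kappa/C}\rfloor$. Then $n\ge m^{r/5}\ge m^{c\sqrt\kappa}$ for large $m$.

*3) Planted signs give a solvable problem.* Define the unit vector $\psi$ by

$$
\psi_0=\frac1{\sqrt{2r+1}},\qquad\psi_{e,l}=\frac{\prod_{l'\le l}\lambda^*_{e,l'}}{\sqrt{(2r+1)L}}.
$$

Then $Q_{\lambda^*}(\psi)=0$. With high probability at most $15\%$ of the signs are flipped, and then $\psi^T\mu_1\ge0.7\Delta\sqrt{r/(2r+1)}\ge\Delta/3$. Apply (15) to $t^*\psi/(\psi^T\mu_1)$. With high probability the fit $w$ at $\lambda^*$ has $J\le\eta'$, and hence

$$
\|w\|^2+Hr^2Q_{\lambda^*}(w)\le2\eta'\le1,\qquad w^T\hat\mu/2\ge t_\ell. \tag{16}
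$$

Write $w=t\psi+w^\circ$ with $w^\circ_0=0$, and put $d_{e,l}=w^\circ_{e,l}-\lambda^*_{e,l}w^\circ_{e,l-1}$. Then $\|d\|^2=Q_{\lambda^*}(w)\le1/(Hr^2)$. Each $w^\circ_{e,l}$ is a sum of $d_{e,1},\dots,d_{e,l}$ with fixed signs. Consequently $\|w^\circ\|\le2r\|d\|\le2$ and $|t|\le3$.

We have $\hat\mu/2=\mu_1+g/\sqrt n$ with $g$ standard Gaussian. Summation by parts gives $g^Tw^\circ=\tilde g^Td$, where each $\tilde g_{e,l}$ is a fixed signed sum of at most $2r$ entries of $g$. The blocks of $\tilde g$ belonging to different tuples are independent, and each has expected squared norm at most $4r^2$. So $\|\tilde g\|\le3r\sqrt L$ with high probability, and

$$
\frac{|g^Tw|}{\sqrt n}\le\frac{3|g^T\psi|}{\sqrt n}+\frac3{\sqrt{H\gamma}}\le\frac{t_\ell}2.
$$

By (16), $w^T\mu_1\ge t_\ell/2$ and $\|w\|\le\sqrt{2\eta'}$. Thus $\operatorname{err}(w,0)\le\eta$. Together with (14), this shows that the problem is solvable.

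*4) Null signs cannot be learned.* The learner sees the tuples and $3n$ labeled points. Put $a^2=3n\Delta^2/L\le6\gamma\Delta^2\le1$. Given these data, the signs are independent with means $\tanh(aY_e)$, where the sufficient statistic $Y_e$ has law $\mathcal N(a\xi_e,1)$. Moreover, $\mathbb E\tanh^2(aY_e)\le a^2(1+a^2)\le2a^2$.

Normalize the output so that $\|w\|=1$; the output $w=0$ has error $1/2$. Then $w^T\mu_1=\Delta L^{-1/2}\sum_e\phi_e\xi_e$, where $\|\phi\|\le1$ and $\phi$ depends only on the data and the learner's randomness. Splitting the conditional second moment into squared mean and variance gives

$$
\mathbb E(w^T\mu_1)^2\le\Delta^2(2a^2+1/L)\le\eta^2/20+o(1).
$$

By Markov's inequality and (13), the error is at least $1/2-\eta/2$ with probability at least $0.9$.

*5) The distinguisher.* Knowing the signs, we can simulate the data, run the learner, and evaluate the error of its output from (3) to accuracy $\eta/8$. Declare the planted case if the value is below $1/2-3\eta/4$. A learner that beats chance on all solvable problems gives advantage at least $2/3-0.1-o(1)>1/2$. This contradicts the hypothesis. ∎
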